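\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\oQ}{\overline{Q}}

\begin{document}

\title{An elementary convergence proof for Whittle index based Q-learning with average reward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the theorem of Avrachenkov and Borkar that their asynchronous two time scale Q-learning scheme converges almost surely to the Whittle indices of a restless bandit with average reward. The Q-iterates are compared with a damped value iteration, which contracts in an explicit seminorm. All errors are measured against the running maximum of the iterates, so that boundedness and convergence are obtained together. No differential equation and no theorem on stochastic approximation is used.
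\end{abstract}

\section{Introduction}

Restless bandits model the sharing of a scarce resource among Markov chains that keep evolving whether or not they are served. The standard heuristic for them, due to Whittle \cite{Whittle}, attaches an index to each state and serves the chains whose current indices are largest. Computing the indices requires the transition probabilities. Avrachenkov and Borkar \cite{AB} showed how to learn them from data instead, by coupling the average reward Q-learning of \cite{ABB} with a slow adjustment of the subsidy for passivity. Their main theorem states that the estimates converge almost surely (a.s.) to the Whittle indices.

The proof in \cite{AB} rests on a considerable body of theory. Boundedness of a synchronous version is deduced from the stability criterion of \cite{LB}, by an analysis of scaled limits of the associated ordinary differential equations (o.d.e.s). It is carried over to the actual scheme through the theory of asynchronous stochastic approximation \cite{Async}. Convergence then comes from the two time scale theorems of \cite{BorkarBook}, \cite{KB}. Each stage also uses the global stability theorem of \cite{ABB} for the o.d.e.\ of Q-learning. The later proofs for several actions \cite{Killian} and for discounted reward \cite{Robledo} likewise use the o.d.e.\ method.

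In this work, we prove the theorem directly for the asynchronous scheme. The outside results used are Banach's fixed point theorem, the convergence of $L^2$-bounded martingales and the Stolz--Ces\`aro theorem. After three preparatory lemmas, the proof consists of four applications of one scalar inequality.

The main simplification comes from an auxiliary sequence $V_n$ of state values, obtained by averaging the maximized Q-values. The Q-table is close to the reward plus the one-step expectation of $V_n$. Showing this is a linear matter, and it disposes of both the noise and the asynchrony. What remains is a damped value iteration for $V_n$, which contracts in a seminorm given by a one-line formula. Each error is shown to be negligible in comparison with the largest iterate seen so far. This forces the iterates to be bounded and to converge, so no separate stability analysis is needed.

A related line of work strengthens the general tools. Yu, Wan and Sutton \cite{YWS} give a full stability proof for asynchronous schemes on one time scale, and Mahadevan et al.\ \cite{Maha} treat two time scales with Markov noise and deterministic stepsizes. Both use the o.d.e.\ method. Finite time bounds are known for synchronous Q-learning with a fixed reward \cite{Kar} and for a neural network variant of the index scheme \cite{Xiong}. None of these results treats two time scales together with the local clocks of \cite{AB}.

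Several of our ingredients have precedents. Contraction of a lazy Bellman operator in a suitable seminorm, under the same reachability hypothesis, is due to Chen et al.\ \cite{Chen}. Their seminorm is a supremum over multistep policies. Ours combines geometric weights like those of Tseng \cite{Tseng} with the classical coupling of two copies of a chain. Rescaling by a running maximum appears in \cite{Tsi} and, for two time scales, in \cite{Maha}. That the local clocks advance at the same rate is due to Borkar \cite{Async}, and their sum serves as a common clock in \cite{YWS}. Splitting an error into a telescoping part and a negligible part, and absorbing the former into the iterate, follows \cite{WCK}, \cite{KY}. The separate treatment of the additive constant follows \cite{ABB}. We prove what we need of each of these.

Section II recalls the Whittle index and Section III the learning scheme. Section IV shows by an example why the sampling condition used in \cite{AB} is needed. Section V contains the proof.

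As for notation, $i,j,k$ are states, $u,v$ are controls, $z=(i,u)$ is a state-control pair and $m,n$ are times. The maximum norm is $\|\cdot\|$. A scalar added to a vector is added to each of its components.

\section{Whittle index for a single arm}

A restless bandit consists of $N$ controlled Markov chains, the arms, of which exactly $M$ are active at any time, $1\le M<N$. The index and the learning scheme are defined arm by arm, so we fix one arm. It has state $X_n\in S=\{1,\dots,d\}$, control $U_n\in\U=\{0,1\}$ (passive, active) and reward $r(X_n,U_n)$. If $\F_n$ is the history of the states and controls of all arms up to time $n$, then
\[
\Pr(X_{n+1}=j\mid\F_n)=p(j|X_n,U_n).
\]
Let $p_{\min}$ be the smallest positive value of $p$. The structural hypothesis of \cite{AB} is:

\smallskip
\noindent\textbf{(C0)} Some state, which we label $1$, can be reached from every other state under every stationary policy $\varphi:S\to\U$.
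\smallskip

For a subsidy $\lambda\in\R$, $V\in\R^d$ and $Q\in\R^{2d}$, put
\begin{align*}
r_\lambda(i,u)&:=r(i,u)+(1-u)\lambda,\\
PV(i,u)&:=\textstyle\sum_j p(j|i,u)V(j),\\
T_\lambda V(i)&:=\textstyle\max_u\,(r_\lambda+PV)(i,u),\\
\oQ(i)&:=\textstyle\max_u Q(i,u),\qquad f(Q):=\frac1{2d}\sum_z Q(z).
\end{align*}
The dynamic programming equation for the subsidized arm is
\begin{equation}
T_\lambda V=V+\beta,\qquad V(1)=0. \label{DP}
\end{equation}
It has a unique solution $(V^*_\lambda,\beta_\lambda)\in\R^d\times\R$, a classical fact that we recover in Lemma 2. The Q-values are
\begin{equation}
Q^*_\lambda:=r_\lambda+PV^*_\lambda+c_\lambda, \label{Qstar}
\end{equation}
where the scalar $c_\lambda$ is chosen so that $f(Q^*_\lambda)=\beta_\lambda$.

Fix a state $\hat k$. The advantage of being active in $\hat k$ is
\[
g(\lambda):=Q^*_\lambda(\hat k,1)-Q^*_\lambda(\hat k,0).
\]
The arm is indexable if the set of states where passivity is optimal grows from $\emptyset$ to $S$ as $\lambda$ increases. The Whittle index $\lambda^*=\lambda(\hat k)$ is then the zero of $g$. As in \cite{AB}, uniqueness of this zero is part of the indexability hypothesis. It is the only part that we use.

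\section{Q-learning for the Whittle index}

Let $a(n)>0$ and $b(n)\ge0$ be deterministic stepsizes, both square summable and neither summable, with $b(n)=o(a(n))$. The local clock $\nu(z,n)$ is the number of times $m\in\{0,\dots,n\}$ at which $(X_m,U_m)=z$. The step given to the pair $z$ at time $n$ is
\[
a_n(z):=a(\nu(z,n))\,I\{(X_n,U_n)=z\}.
\]
For each $\hat k$, the scheme of \cite{AB} keeps a table $Q_n$ and an estimate $\lambda_n$, whose dependence on $\hat k$ we suppress. From arbitrary initial values, it iterates
\begin{align}
Q_{n+1}(z)&=Q_n(z)+a_n(z)\big(r_{\lambda_n}(z)+\oQ_n(X_{n+1})\nonumber\\
&\hspace{28mm}-f(Q_n)-Q_n(z)\big), \label{Qup}\\
\lambda_{n+1}&=\lambda_n+b(n)\big(Q_n(\hat k,1)-Q_n(\hat k,0)\big). \label{lup}
\end{align}
The controls may depend on the past in any way, provided that, as in \cite{AB}, all pairs are sampled frequently: for some $\Delta>0$ and every $z$,
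\begin{equation}
\liminf_{n\to\infty}\ \nu(z,n)/n\ge\Delta\quad\text{a.s.} \label{freq}
\end{equation}

To secure (\ref{freq}), the rule in \cite{AB} activates $M$ uniformly chosen arms with probability $\epsilon>0$, and otherwise those with the largest estimated indices. Let $S^*$ consist of state $1$ and the states that can be reached from it under some choice of controls. This rule gives (\ref{freq}) for every $z=(i,u)$ with $i\in S^*$. Indeed, each control always has conditional probability at least $\epsilon/N$, and by (C0) every state is joined to $i$ by a path of fewer than $d$ transitions. So, given the past, each block of $d$ consecutive times contains a visit to $z$ with probability at least $(\epsilon p_{\min}/N)^d$. The strong law for bounded martingale differences yields (\ref{freq}) with $\Delta=(\epsilon p_{\min}/N)^d/d$.

\section{Example with a transient state}

In \cite{AB}, condition (\ref{freq}) is stated for all pairs and is used in the proof. This tacitly requires $S^*=S$, and some such requirement is unavoidable.

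Take $d=2$, $p(1|i,u)=1$ for all $(i,u)$, and $X_0=1$. Then (C0) holds, and the arm is indexable because $g(\lambda)=r(\hat k,1)-r(\hat k,0)-\lambda$. Condition (C1) below holds for $a(n)=1/((n+2)\log(n+2))$: the sums $\sigma_n(z)$ in it tend to $x$ for $z=(1,u)$ and equal $a(0)$ for $z=(2,u)$. But state $2$ is never visited. So for $\hat k=2$ and $Q_0(2,1)>Q_0(2,0)$, the iteration (\ref{lup}) gives $\lambda_n\to\infty$.

We therefore list (\ref{freq}) explicitly in Theorem 1. Remark 1 shows that when $S^*\ne S$, the rule above still learns the index of every state in $S^*$.

\section{Convergence analysis}

The other hypotheses of \cite{AB} are the following.\footnote{In \cite{AB}, the limit in (\ref{C1ab}) is stated uniformly over $[x,1]$, and $\sum_n a(n)^{1+\upsilon}<\infty$ is required for some $\upsilon>0$. Both are automatic here.}

\begin{itemize}
\item \textbf{(C1)} The sequence $a(n)$ is eventually nonincreasing, and for $0<x<1$,
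\begin{equation}
\sup_n\frac{a(\lfloor xn\rfloor)}{a(n)}<\infty,\qquad
\frac{\sum_{m=0}^{\lfloor xn\rfloor}a(m)}{\sum_{m=0}^{n}a(m)}\to1. \label{C1ab}
\end{equation}
For $x>0$, let $N(n,x)$ be the least $m\ge n$ such that $a(n)+\dots+a(m)\ge x$, and let
\[
\sigma_n(z):=\textstyle\sum_{m=\nu(z,n)}^{\nu(z,N(n,x))}a(m).
\]
Then $\sigma_n(z)/\sigma_n(z')$ has a limit a.s., for all $z,z'$ and $x$.

\item \textbf{(C2)} The arm is indexable.
\end{itemize}

Lemmas 1 and 2 concern the arm alone: the first gives the contraction and the second the shape of $g$. Lemma 3 replaces the local stepsizes by a common one. Lemma 4 is the scalar inequality. Theorem 1 combines them.

We first number the states so that
\begin{equation}
\textstyle\sum_{k<i}p(k|i,u)\ge p_{\min}\quad\text{for all } i>1,\ u\in\U. \label{order}
\end{equation}
Suppose that $1,\dots,i-1$ have been assigned. Some unnumbered state leads in one step to the numbered ones with positive probability under each control, for otherwise a stationary policy would confine the chain to the unnumbered states, contrary to (C0). Give that state the number $i$.

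With $\theta:=p_{\min}/3$, define
\[
\|W\|_*:=\max_{i,j\in S}\frac{W(i)-W(j)}{1-\theta^{i+j}}.
\]
This seminorm vanishes exactly on the constant vectors, and $|W(i)-W(j)|\le\|W\|_*\le3\|W\|$.

\medskip
\noindent\textbf{Lemma 1} Under (C0), for $0\le\gamma\le\frac12$ and all $\lambda,V,V'$,
\begin{multline*}
\|(1-\gamma)(V-V')+\gamma(T_\lambda V-T_\lambda V')\|_*\\
\le(1-\gamma\theta^{2d})\|V-V'\|_*.
\end{multline*}

\noindent\textbf{Proof} Let $W:=V-V'$, let $G$ be the vector on the left, and fix $i\ne j$. Let $u$ attain the maximum in $T_\lambda V(i)$ and $v$ that in $T_\lambda V'(j)$. Then $T_\lambda V-T_\lambda V'$ is at most $PW(i,u)$ at $i$ and at least $PW(j,v)$ at $j$. Hence
\begin{align*}
G(i)-G(j)\le{}&(1-2\gamma)\big(W(i)-W(j)\big)\\
&+\gamma\textstyle\sum_k p(k|i,u)\big(W(k)-W(j)\big)\\
&+\gamma\textstyle\sum_k p(k|j,v)\big(W(i)-W(k)\big).
\end{align*}
Both sums are at most $\|W\|_*$. If $i>1$, then (\ref{order}) gives $\sum_kp(k|i,u)\theta^k\ge p_{\min}\theta^{i-1}=3\theta^i$, so the first sum is at most $(1-3\theta^{i+j})\|W\|_*$. If $i=1$, then $j>1$ and this bound holds for the second sum. In either case,
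\begin{align*}
G(i)-G(j)&\le(1-\theta^{i+j}-\gamma\theta^{i+j})\|W\|_*\\
&\le(1-\theta^{i+j})(1-\gamma\theta^{2d})\|W\|_*,
\end{align*}
which is the claim. \hfill$\Box$

\medskip
\noindent\textbf{Lemma 2} Under (C0), equation (\ref{DP}) has a unique solution, and $V^*_\lambda$ is Lipschitz in $\lambda$. If (C2) also holds, then $g(\lambda)/(\lambda^*-\lambda)$ lies between two positive constants for $\lambda\ne\lambda^*$.

\medskip
\noindent\textbf{Proof} By Lemma 1, $V\mapsto\frac12(V+T_\lambda V)$ is a contraction of $\R^d$ modulo constants. Its unique fixed point gives the unique solution of (\ref{DP}). The same argument applies when only the control $\varphi(i)$ is allowed in each state $i$. So the linear system
\[
(r_\lambda+PV)(i,\varphi(i))=V(i)+\beta\ \ (i\in S),\qquad V(1)=0,
\]
has a unique solution, whose first part $V^\varphi_\lambda$ is affine in $\lambda$.

Let $J_\varphi$ be the set of $\lambda$ for which $\varphi(i)$ attains the maximum in $T_\lambda V^\varphi_\lambda(i)$ for every $i$. It is defined by weak affine inequalities, so it is a closed interval, and $V^*_\lambda=V^\varphi_\lambda$ on it. These finitely many intervals cover $\R$, as one sees by letting $\varphi$ attain the maxima in $T_\lambda V^*_\lambda$. Thus $V^*_\lambda$ and $g(\lambda)$ are continuous and piecewise affine with finitely many pieces, hence Lipschitz.

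For $\varphi\equiv0$ and $\varphi\equiv1$, the subsidy can affect only $\beta$, so $V^\varphi_\lambda$ does not depend on $\lambda$. Therefore $J_\varphi$ contains all large positive $\lambda$ in the first case and all large negative $\lambda$ in the second, and $g(\lambda)+\lambda$ is constant on each of these half-lines. The ratio $g(\lambda)/(\lambda^*-\lambda)$ thus tends to $1$ at $\pm\infty$. On each side of $\lambda^*$ it is continuous, has no zero by (C2), and is constant near $\lambda^*$. The bounds follow. \hfill$\Box$

\medskip
The common stepsize is the average
\[
\gamma_n:=\textstyle\frac1{2d}\sum_z a_n(z).
\]

\noindent\textbf{Lemma 3} Under (C1) and (\ref{freq}), the following hold a.s. The ratio $\gamma_n/a(n)$ lies between two positive constants, and for each $z$ there is a sequence $y_n\to0$ such that
\begin{equation}
a_n(z)-\gamma_n=y_{n+1}-y_n+o(\gamma_n). \label{clock}
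\end{equation}

\noindent\textbf{Proof} Fix $\delta\in(0,\Delta)$. For large $n$, all local clocks lie between $\lfloor\delta n\rfloor$ and $n+1$, so
\[
a(n+1)\le2d\gamma_n\le a(\lfloor\delta n\rfloor)=O(a(n)).
\]
Also $a(n)\le a(\lfloor\delta(n+1)\rfloor)=O(a(n+1))$. This proves the first claim.

Let $t_n(z):=\sum_{m\le n}a_m(z)=\sum_{m=1}^{\nu(z,n)}a(m)$, and let $t_n:=\sum_{m\le n}\gamma_m$ be its average over $z$. By (\ref{C1ab}), every $t_n(z)$ is asymptotic to $\sum_{m\le n}a(m)$, so $t_n(z)/t_n\to1$.

Fix $z$ and a rational $x>0$, and write $n':=N(n,x)$. By the first claim, $t_{n'}-t_n$ eventually lies between two positive constants. Since $\sigma_n(z')=t_{n'}(z')-t_n(z')+o(1)$ for every $z'$, (C1) shows that
\[
\frac{t_{n'}(z)-t_n(z)}{t_{n'}-t_n}=\frac{2d}{\sum_{z'}\sigma_n(z')/\sigma_n(z)}+o(1)
\]
has a limit. By the Stolz--Ces\`aro theorem, $t_n(z)/t_n$ has the same limit along $n,n',n'',\dots$, so this limit is $1$. Thus $s_n:=t_n(z)-t_n$ satisfies $s_{N(n,x)}-s_n\to0$.

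Now $|s_m-s_{m-1}|\le Ka(m)$ for some $K$. For any integer $L\geq1$, the times $N(n,l/L)$, $1\le l\le L$, cut $[n,N(n,1)]$ into pieces on each of which $s$ varies by at most $K/L+o(1)$. As $L$ is arbitrary,
\[
\max\{|s_m-s_n|:\ n\le m\le N(n,1)\}\to0.
\]
Take $n_0$ large and $n_{l+1}:=N(n_l,1)$. Let $\tilde s_n$ agree with $s_n$ at each $n_l$ and be affine in $t_n$ in between. By the last display, $y_{n+1}:=s_n-\tilde s_n\to0$ and the slopes tend to zero, that is, $\tilde s_n-\tilde s_{n-1}=o(\gamma_n)$. Since $a_n(z)-\gamma_n=s_n-s_{n-1}$, this gives (\ref{clock}). \hfill$\Box$

\medskip
\noindent\textbf{Lemma 4} Let $R_n\ge1$ be nondecreasing, and let $\eta_n\ge0$ satisfy $\eta_n\to0$ and $\sum_n\eta_n=\infty$. If $x_n\ge0$ and, for large $n$,
\[
x_{n+1}\le(1-\eta_n)x_n+\eta_n\,o(R_n),
\]
then $x_n=o(R_n)$.

\medskip
\noindent\textbf{Proof} For any $\varepsilon>0$ and all large $n$,
\[
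x_{n+1}-\varepsilon R_{n+1}\le x_{n+1}-\varepsilon R_n\le(1-\eta_n)(x_n-\varepsilon R_n).
\]
The product of the factors $1-\eta_n$ tends to zero. Hence $\limsup_n(x_n-\varepsilon R_n)\le0$, and $\limsup_n x_n/R_n\le\varepsilon$. \hfill$\Box$

\medskip
We can now prove Theorem 1 of \cite{AB}, together with the convergence of the Q-values.

\medskip
\noindent\textbf{Theorem 1} Assume (C0), (C1), (C2) and the sampling condition (\ref{freq}). For every $\hat k\in S$, the iterates (\ref{Qup})--(\ref{lup}) satisfy
\[
\lambda_n\to\lambda(\hat k)\quad\text{and}\quad Q_n\to Q^*_{\lambda(\hat k)}\quad\text{a.s.}
\]

\noindent\textbf{Proof} Define the running maximum, the drift and the noise by
\begin{align*}
R_n&:=1+\textstyle\max_{m\le n}(\|Q_m\|+|\lambda_m|),\\
D_n&:=r_{\lambda_n}+P\oQ_n-f(Q_n)-Q_n,\\
\xi_{n+1}&:=\oQ_n(X_{n+1})-P\oQ_n(X_n,U_n).
\end{align*}
Then (\ref{Qup}) reads
\begin{equation}
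Q_{n+1}(z)-Q_n(z)=a_n(z)\big(D_n(z)+\xi_{n+1}\big). \label{Qup2}
\end{equation}
The variables $a_n(z)\xi_{n+1}/R_n$ are martingale differences, with $|\xi_{n+1}|\le2R_n$ and $\sum_na_n(z)^2\le\sum_na(n)^2$. Their partial sums are thus bounded in $L^2$ and converge a.s. With $w_n(z):=-\sum_{m\ge n}a_m(z)\xi_{m+1}/R_m$, we get $w_n(z)\to0$ and
\begin{equation}
a_n(z)\xi_{n+1}=\big(w_{n+1}(z)-w_n(z)\big)R_n. \label{noise}
\end{equation}

Fix a sample path on which this and Lemma 3 hold. The rest of the proof is deterministic. By Lemma 3, $\gamma_n\to0$, $\sum_n\gamma_n=\infty$ and $b(n)=o(\gamma_n)$. Since $D_n=O(R_n)$, the updates give
\begin{equation}
Q_{n+1}-Q_n=O(\gamma_nR_n),\ \ \lambda_{n+1}-\lambda_n=o(\gamma_nR_n). \label{incr}
\end{equation}
Hence $D_{n+1}-D_n$ and $R_{n+1}-R_n$ are $O(\gamma_nR_n)$ too.

\smallskip
1.\ \emph{From Q-values to state values.} Define $V_0:=0$ and
\begin{equation}
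V_{n+1}:=(1-\gamma_n)V_n+\gamma_n\big(\oQ_n-f(Q_n)\big). \label{Vup}
\end{equation}
We claim that
\begin{equation}
e_n:=Q_n-r_{\lambda_n}-PV_n=o(R_n). \label{QV}
\end{equation}
By (\ref{Vup}), $PV_{n+1}-PV_n=\gamma_n(D_n+e_n)$. Fix a component $z$ and omit it from the notation. Subtracting this identity from (\ref{Qup2}) and using (\ref{incr}),
\[
e_{n+1}=(1-\gamma_n)e_n+(a_n-\gamma_n)D_n+a_n\xi_{n+1}+o(\gamma_nR_n).
\]
The two middle terms nearly telescope. Indeed, $h_n:=y_nD_n+w_nR_n$ is $o(R_n)$, and by (\ref{clock}) and (\ref{noise}),
\begin{align*}
h_{n+1}-h_n&=(y_{n+1}-y_n)D_n+y_{n+1}(D_{n+1}-D_n)\\
&\quad+(w_{n+1}-w_n)R_n+w_{n+1}(R_{n+1}-R_n)\\
&=(a_n-\gamma_n)D_n+a_n\xi_{n+1}+o(\gamma_nR_n).
\end{align*}
As $\gamma_nh_n=o(\gamma_nR_n)$, it follows that
\[
e_{n+1}-h_{n+1}=(1-\gamma_n)(e_n-h_n)+o(\gamma_nR_n).
\]
Lemma 4 gives $|e_n-h_n|=o(R_n)$, which proves (\ref{QV}).

\smallskip
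2.\ \emph{The state values track $V^*_{\lambda_n}$.} Maximizing over controls in (\ref{QV}) gives $\oQ_n=T_{\lambda_n}V_n+o(R_n)$. So, up to constant vectors,
\begin{align*}
V_{n+1}&=(1-\gamma_n)V_n+\gamma_nT_{\lambda_n}V_n+o(\gamma_nR_n),\\
V^*_{\lambda_{n+1}}&=(1-\gamma_n)V^*_{\lambda_n}+\gamma_nT_{\lambda_n}V^*_{\lambda_n}+o(\gamma_nR_n).
\end{align*}
The second line uses (\ref{DP}), (\ref{incr}) and the Lipschitz property in Lemma 2. By Lemma 1, $x_n:=\|V_n-V^*_{\lambda_n}\|_*$ satisfies
\[
x_{n+1}\le(1-\theta^{2d}\gamma_n)x_n+o(\gamma_nR_n),
\]
so $x_n=o(R_n)$ by Lemma 4. Since $V^*_{\lambda_n}(1)=0$, this means that $V_n=V^*_{\lambda_n}+V_n(1)+o(R_n)$, and (\ref{QV}) becomes
\begin{equation}
Q_n=r_{\lambda_n}+PV^*_{\lambda_n}+V_n(1)+o(R_n). \label{track}
\end{equation}

\smallskip
3.\ \emph{The subsidy.} By (\ref{track}), $Q_n(\hat k,1)-Q_n(\hat k,0)=g(\lambda_n)+o(R_n)$. By Lemma 2, $g(\lambda_n)=\kappa_n(\lambda^*-\lambda_n)$ with $\kappa_n$ between two positive constants. So (\ref{lup}) reads
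\[
\lambda_{n+1}-\lambda^*=(1-\kappa_nb(n))(\lambda_n-\lambda^*)+b(n)\,o(R_n),
\]
and Lemma 4 gives $|\lambda_n-\lambda^*|=o(R_n)$.

\smallskip
4.\ \emph{The additive constant.} By Step 3 and Lemma 2, we may replace $\lambda_n$ by $\lambda^*$ in (\ref{track}). With $q_n:=V_n(1)-c_{\lambda^*}$, this gives
\[
Q_n=Q^*_{\lambda^*}+q_n+o(R_n).
\]
By (\ref{DP}) and (\ref{Qstar}), $\max_uQ^*_{\lambda^*}(1,u)=\beta_{\lambda^*}+c_{\lambda^*}$, while $f(Q^*_{\lambda^*})=\beta_{\lambda^*}$. Hence $\oQ_n(1)-f(Q_n)=c_{\lambda^*}+o(R_n)$, the term $q_n$ having cancelled. The first component of (\ref{Vup}) now reads
\[
q_{n+1}=(1-\gamma_n)q_n+o(\gamma_nR_n),
\]
and Lemma 4 gives $|q_n|=o(R_n)$.

\smallskip
Steps 3 and 4 show that
\begin{equation}
\|Q_n-Q^*_{\lambda^*}\|+|\lambda_n-\lambda^*|=o(R_n). \label{final}
\end{equation}
In particular, there is a finite $K$ such that $1+\|Q_m\|+|\lambda_m|\le K+R_m/2$ for all $m$. Maximizing over $m\le n$ gives $R_n\le K+R_n/2$. So $R_n$ is bounded, and the right side of (\ref{final}) tends to zero. \hfill$\Box$

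\medskip
\noindent\textbf{Remark 1} Suppose that (C0)--(C2) hold and the controls follow the rule of Section III, but $S^*\ne S$. Then $\lambda_n\to\lambda(\hat k)$ a.s.\ still holds for every $\hat k\in S^*$. Indeed, the chain enters $S^*$ and never leaves it, after which the entries of $Q_n$ outside $S^*$ are frozen. The arm restricted to $S^*$ satisfies (C0) and (\ref{freq}), and has the same $g$ by uniqueness in (\ref{DP}). On each sample path, $f$ becomes an affine function of the restricted table, with $f(Q+q)=f(Q)+\rho q$ for scalars $q$, where $\rho:=|S^*|/d$. Define $c_\lambda$ through this function, keep $R_n$ and $w_n$ as they are, and apply the proof to the restricted arm. The only change is that the factor $1-\gamma_n$ in Step 4 becomes $1-\rho\gamma_n$.

\medskip
\noindent\textbf{Remark 2} The proof also covers the synchronous scheme of \cite{AB}, in which every pair is updated at every time from a simulated transition. There $a_n(z)=\gamma_n=a(n)$ and the noise depends on $z$. One takes $y_n=0$, so that Lemma 3, (C1) and (\ref{freq}) are not needed.

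\section{Conclusions}

The convergence of Whittle index based Q-learning has been reduced to a contraction estimate for damped value iteration, the piecewise affine form of the advantage, a comparison of the local clocks and a scalar inequality. The estimates in Lemmas 1 and 4 are explicit, so quantitative bounds on the errors in (\ref{clock}) and (\ref{noise}) may lead to the convergence rates asked for in \cite{AB}. We have not pursued this here.

\end{document}
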